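\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\ah}{\widehat\alpha}
\newcommand{\bh}{\widehat\beta}
\newcommand{\ph}{\widehat p}
\newcommand{\pih}{\widehat\pi}
\newcommand{\wh}{\widehat w}
\newcommand{\Wh}{\widehat W}
\newcommand{\thh}{\widehat\theta}
\newcommand{\Sh}{\widehat\Sigma}

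\title{Model Doubly Robust Inference under Decaying\\ Missing-at-Random Labeling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Chakrabortty and Bradic proposed two bias-reduced semi-supervised estimators of a counterfactual mean, BRSS and DC-BRSS, for high-dimensional studies in which a vanishing and biased fraction of the outcomes is observed. Their main theorem gives asymptotic normality when one nuisance model may be misspecified and only one is ultra-sparse. We give a short, self-contained proof. Conditioning on each fold in turn reduces the hardest remainder to maxima of coordinate averages, so that no covering, peeling or uniform bound for a quadratic process is needed. The proof covers both estimators and both sparsity regimes, and it removes every factor of $\log N$ from the hypotheses. It also shows that the intercept used implicitly in the original proof cannot be omitted in one of the two regimes.
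\end{abstract}

\noindent\emph{Keywords:} causal inference, semi-supervised learning, high dimensions, model double robustness, cross-fitting.

\section{Introduction}

In many observational studies, covariates and treatments are recorded for every subject, while outcomes are measured for a small and unrepresentative group. Semi-supervised (SS) inference on a treatment effect must then correct for two selection mechanisms, and its precision is limited by the number of labeled subjects. When there are many covariates, the correction relies on regularized working models, any of which may be wrong.

\citet{ZCB}, henceforth ZCB, developed bias-reduced estimators for this problem. Their main result, Theorem 4.2 with its special case Theorem 4.1, justifies Wald intervals under misspecification and without the usual bound on the product of two sparsity levels. Its proof passes through 23 lemmas in Sections B--D of their supplement, including several uniform empirical process bounds adapted to rare labels. The purpose of this paper is to reach the same conclusions by a much shorter route.

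\subsection{The decaying missing-at-random framework}

Let $X$ be a covariate vector, $T\in\{0,1\}$ a treatment, $Y(0),Y(1)$ the potential outcomes, and $Y=Y(T)$. The outcome is seen only if a labeling indicator $R$ equals one. The data are $N$ i.i.d.\ copies $Z_i$ of $Z=(X,T,R,RY)$, whose law may change with $N$. The target is $\theta_1=\E\{Y(1)\}$; the other half of the average treatment effect is symmetric. With $\Gamma=TR$, define the outcome regression (OR) and the treatment, labeling and product propensity scores (PS):
\begin{align*}
m(x)&=\E\{Y(1)\mid X=x\}, & \pi(x)&=\P(T=1\mid X=x),\\
p_N(x)&=\P(R=1\mid T=1,X=x), & \gamma_N(x)&=\P(\Gamma=1\mid X=x).
\end{align*}
The numbers $p_N=\P(R=1\mid T=1)$ and $\gamma_N=\P(\Gamma=1)$ may tend to zero.

\begin{assumption}[Identification]\label{a:basic}
$T\ind\{Y(0),Y(1)\}\mid X$ and $R\ind Y\mid(T,X)$. For a constant $c_0>0$ and all $x$, $c_0<\pi(x)<1-c_0$ and $p_N(x)>0$.
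\end{assumption}

\subsection{Our contributions}

\paragraph{Conditioning in both directions.}
The main difficulty is a bilinear term $v^\top(G_1-G_2)u$. Here $G_k$ is a weighted Gram matrix of fold $k$, $v$ is the PS estimation error from fold 1, and $u$ is the OR estimation error from fold 2. ZCB bound it uniformly in $(u,v)$. With $G=\E G_k$, we write instead
\begin{equation}\label{eq:idea}
|v^\top(G_1-G_2)u|\le\|v\|_1\|(G_1-G)u\|_\infty+\|u\|_1\|(G_2-G)v\|_\infty .
\end{equation}
Each matrix now acts on a vector independent of it, and Bernstein's inequality suffices. The last term produces exactly the mixed sparsity condition of ZCB.

\paragraph{One argument for both nuisance estimators.}
The hypotheses imply that the covariate law of the labeled subjects has a bounded density with respect to the population law. Rare labels therefore only change the sample size. We also measure all first-stage errors in the empirical norm in which the losses are strongly convex. Both nuisance rates then follow from one inequality, without upper restricted eigenvalues.

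\paragraph{The scope of the theorem.}
The proof needs weaker growth conditions than the original (Remark \ref{r:compare}). It also shows that the printed statement needs two qualifications, concerning the intercept and a side comparison of two effective sample sizes (Remark \ref{r:qual}).

\paragraph{Organization.}
Section \ref{s:est} recalls the estimators and Section \ref{s:theory} states the results. Section \ref{s:comp} compares the argument with earlier ones, and Section \ref{s:disc} concludes. The complete proof is in Sections \ref{s:lem}--\ref{s:main} of the Supplement, which follows the references. Section \ref{s:ex} contains an example.

\paragraph{Notation.}
The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. We write $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms, and ``w.h.p.'' for ``with probability tending to one''. The feature vector is $S=\varphi(X)\in\R^d$, and limits are taken as $N,d\to\infty$. The sample is split into folds $\I_1,\I_2$ of size $M=N/2$. Put
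\[
n=M\gamma_N,\qquad\lambda=\sqrt{\log d/n},
\]
so that $n$ is the expected number of subjects with $\Gamma=1$ in a fold. For a function $f$ of $Z$, let
\[
\P_kf=\frac1M\sum_{i\in\I_k}f(Z_i),\quad
\Q_kf=\frac1n\sum_{i\in\I_k}\Gamma_if(Z_i),\quad
\Q f=\E(f\mid\Gamma=1),\quad
\|f\|_{(k)}^2=\Q_kf^2 .
\]
For non-random $f$, the average $\Q_kf$ has mean $\Q f$ and variance at most $\Q f^2/n$.

\section{The bias-reduced estimators}\label{s:est}

All definitions in this section are those of ZCB. Let $g(t)=e^t/(1+e^t)$, and consider the losses
\[
l(a,\beta,p)=(1-a)S^\top\beta+\frac ap e^{-S^\top\beta},\qquad
h(a,\alpha,\beta,p)=\frac ap e^{-S^\top\beta}(Y-S^\top\alpha)^2 .
\]

\paragraph{The de-coupled estimator (DC-BRSS).}
Let $\pih_k$ be an estimate of the treatment PS computed from $(X_i,T_i)_{i\in\I_k}$. Its non-random target $\pi^*$ need not equal $\pi$. The population parameters are
\[
\beta^*=\arg\min_\beta\E\, l(\Gamma/\pi^*,\beta,p_N),\qquad
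\alpha^*=\arg\min_\alpha\E\, h(\Gamma/\pi^*,\alpha,\beta^*,p_N).
\]
They have $s_\beta\ge1$ and $s_\alpha\ge1$ nonzero entries. For a constant $C_1$, let $\mathcal B_k=\{\beta:\max_{i\in\I_k}|S_i^\top\beta|<C_1\}$. With $\ph_k=\P_k\Gamma/\P_kT$, the nuisance estimators are
\begin{align}
\bh_k&\in\arg\min_{\beta\in\mathcal B_k}\ \P_k\,l(\Gamma/\pih_k,\beta,\ph_k)+\lambda_\beta\|\beta\|_1,\label{eq:bhat}\\
\ah_k&\in\arg\min_{\alpha\in\R^d}\ \P_k\,h(\Gamma/\pih_k,\alpha,\bh_k,\ph_k)+\lambda_\alpha\|\alpha\|_1.\label{eq:ahat}
\end{align}
As in ZCB, the minimizers are understood to exist (see Remark \ref{r:constraint}). Ties are broken using only the data in the criterion. Put $\widehat\gamma_k(X)=\pih_k(X)g(S^\top\bh_k+\log\ph_k)$ and
\[
\widehat\phi_i=S_i^\top\ah_{3-k}+\frac{\Gamma_i(Y_i-S_i^\top\ah_{3-k})}{\widehat\gamma_k(X_i)},\qquad i\in\I_k .
\]
Thus only the OR estimate is cross-fitted. The point and variance estimates are
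\[
\thh=\frac1N\sum_{i=1}^N\widehat\phi_i,\qquad\Sh=\frac1N\sum_{i=1}^N(\widehat\phi_i-\thh)^2 .
\]
Their population counterparts involve $\gamma_N^*(X)=\pi^*(X)g(S^\top\beta^*+\log p_N)$ and
\[
\psi(Z)=S^\top\alpha^*-\theta_1+\frac{\Gamma(Y-S^\top\alpha^*)}{\gamma_N^*(X)},\qquad\Sigma_N=\Var\{\psi(Z)\}.
\]

\paragraph{The BRSS estimator.}
Take $\pih_k\equiv\pi^*\equiv1$ and replace $(p_N,\ph_k)$ by $(\gamma_N,\P_k\Gamma)$. With this substitution, and with $\zeta_N=0$ below, all statements and proofs apply to BRSS as well.

\section{Theoretical results}\label{s:theory}

\subsection{Asymptotic properties of the bias-reduced estimators}

Write $\varepsilon=Y(1)-m(X)$ for the noise and $\xi=m(X)-S^\top\alpha^*$ for the OR approximation error. We say that $S$ has an \emph{intercept} if its first coordinate is identically one. In that case $z_-$ denotes $z\in\R^d$ with its first coordinate set to zero. Otherwise $z_-=z$.

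\begin{assumption}[Features]\label{a:S}
For constants $\sigma,\kappa>0$ and all $z\in\R^d$,
\[
\|S^\top z\|_{\psi_2}\le\sigma\|z\|_2,\qquad\Q(S^\top z)^2\ge\kappa\|z\|_2^2,\qquad\Var(S^\top z)\ge\kappa\|z_-\|_2^2 .
\]
\end{assumption}

\begin{assumption}[Treatment PS estimate]\label{a:pi}
$c_0\le\pi^*\le1$. W.h.p., $c_0\le\pih_k\le1$ and $\|\pih_k-\pi^*\|_{(k)}\le\zeta_N$ for $k=1,2$, where $\zeta_N=o(1)$.
\end{assumption}

\begin{assumption}[Decaying overlap]\label{a:overlap}
$|S^\top\beta^*|<C_0$ almost surely, for a constant $C_0<C_1$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
Given $X$, the $\psi_2$-norm of $\varepsilon$ is at most a constant $\sigma_\varepsilon$.
\end{assumption}

\begin{assumption}[Approximation errors]\label{a:approx}
$|\gamma_N(X)/\gamma_N^*(X)-1|\le e_\gamma$ and $|\xi|\le e_m$ almost surely, where $e_\gamma,e_m=O(1)$.
\end{assumption}

\begin{theorem}[BRSS and DC-BRSS]\label{t:main}
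Let Assumptions \ref{a:basic}--\ref{a:approx} hold and $(s_\alpha+s_\beta)\log d=o(n)$. Take $\lambda_\alpha=K_\alpha\lambda$ and $\lambda_\beta=K_\beta\lambda$ with sufficiently large constants $K_\alpha,K_\beta$. Suppose that either
\begin{itemize}
\item[(a)] $s_\alpha\sqrt{s_\beta}=o(n/\log^{3/2}d)$, $s_\beta=o(\sqrt n/\log d)$, $\zeta_N=o(n^{-1/2})$, and $S$ has an intercept; or
\item[(b)] $s_\alpha=o(\sqrt n/\log d)$, $e_m^2s_\beta=o(1/\log d)$ and $e_m\zeta_N=o(n^{-1/2})$.
\end{itemize}
Put $\tau_N=N^{-1/2}(\|\alpha^*_-\|_2+\gamma_N^{-1/2})$. Then
\begin{equation}\label{eq:exp}
\thh-\theta_1=\frac1N\sum_{i=1}^N\psi(Z_i)+o_p(n^{-1/2}),
\end{equation}
where $|\E\psi|\le e_me_\gamma$ and $N^{-1}\sum_i\psi(Z_i)=O_p(e_me_\gamma+\tau_N)$. If also $\Var(\varepsilon\mid\Gamma=1)\ge c$ and $e_me_\gamma=o(\tau_N)$, then $\Sigma_N\asymp\|\alpha^*_-\|_2^2+\gamma_N^{-1}$ and
\begin{equation}\label{eq:clt}
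\frac{\sqrt N(\thh-\theta_1)}{\Sigma_N^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\Sh}{\Sigma_N}\xrightarrow{p}1,\qquad
\frac{\sqrt N(\thh-\theta_1)}{\Sh^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original hypotheses]\label{r:compare}
Since $n=N\gamma_N/2$, the rate conditions in (a) and (b) are exactly those of ZCB. Their Theorem 4.2 further requires
\[
N\gamma_N\gg\max(\log^{5/2}N,s_\alpha,s_\beta)\log d\,\log^{1/2}N,\qquad\zeta_N=o(\log^{-1/2}N),
\]
where we need only $n\gg(s_\alpha+s_\beta)\log d$ and $\zeta_N=o(1)$. Their moment condition on $\gamma_N(X)$ is redundant by \eqref{eq:dom}, and their Assumption 2 implies ours. Following their proofs, we read $m^*$ in their Assumption 7 as the working OR of the estimator at hand, and $Y-m(X)$ in the score of their Theorem 4.1 as $Y-m^*(X)$.
\end{remark}

\begin{remark}[Two qualifications of the printed statement]\label{r:qual}
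(i) The proof in ZCB absorbs $\log(\ph_k/p_N)$ into the first coefficient of $\bh_k$, and so uses an intercept. Their variance lower bounds, read literally, exclude one. Assumption \ref{a:S} admits both readings. If (a) holds except for the intercept, our proof gives \eqref{eq:exp} with the additional term
\begin{equation}\label{eq:extra}
-\frac{\rho_N}2\sum_{k=1}^2\log\frac{\ph_k}{p_N},\qquad
\rho_N=\E\Bigl\{\frac{\Gamma e^{-S^\top\beta^*}\xi}{p_N\pi^*(X)}\Bigr\},
\end{equation}
on the right. An intercept forces $\rho_N=0$, and the theorem holds without one whenever $\rho_N\to0$. Section \ref{s:ex} shows that \eqref{eq:exp} can otherwise be false.

(ii) ZCB also record that $\gamma_N\asymp a_N:=1/\E\{1/\gamma_N(X)\}$. Jensen's inequality gives $a_N\le\gamma_N$, and Assumptions \ref{a:pi}, \ref{a:overlap} and \ref{a:approx} give $\gamma_N(X)\ge c(1-e_\gamma)\gamma_N$. The comparison therefore holds if $\limsup e_\gamma<1$. It can fail otherwise (Section \ref{s:ex}), and it plays no role in \eqref{eq:exp} or \eqref{eq:clt}.
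\end{remark}

\subsection{Properties of the nuisance estimators}

Define
\[
r_\beta=\lambda\sqrt{s_\beta}+\zeta_N,\qquad r_\alpha=\lambda\sqrt{s_\alpha}+e_mr_\beta .
\]
The next result recovers the rates in Theorems 4.3 and 4.4 of ZCB under the present assumptions.

\begin{theorem}[PS and OR estimators]\label{t:nuis}
Let Assumptions \ref{a:basic}--\ref{a:approx} hold, let $(s_\alpha+s_\beta)\log d=o(n)$, and choose $\lambda_\alpha,\lambda_\beta$ as in Theorem \ref{t:main}. Then $v_k=\bh_k-\beta^*$ and $u_k=\ah_k-\alpha^*$ satisfy
\begin{align*}
\|S^\top v_k\|_{(k)}+\|v_k\|_2&=O_p(r_\beta),&\lambda\|v_k\|_1&=O_p(r_\beta^2),\\
\|S^\top u_k\|_{(k)}+\|u_k\|_2&=O_p(r_\alpha),&\lambda\|u_k\|_1&=O_p(r_\alpha^2).
\end{align*}
\end{theorem}

\begin{remark}[The constraint on the PS estimator]\label{r:constraint}
The set $\mathcal B_k$ is open, so a minimizer in \eqref{eq:bhat} satisfies the unconstrained Karush--Kuhn--Tucker (KKT) conditions. ZCB use these in case (b), and so do we. Openness is used nowhere else. Hence Theorem \ref{t:nuis} and case (a) also hold for a minimizer over the closure of $\mathcal B_k$, which exists as soon as $\ph_k>0$. That minimizer satisfies
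\[
\max_{i\in\I_k}|S_i^\top v_k|\le\|v_k\|_1\max_{i\in\I_k}\|S_i\|_\infty=O_p\bigl(r_\beta^2\lambda^{-1}\sqrt{\log(Nd)}\bigr),
\]
so it solves \eqref{eq:bhat} w.h.p.\ if this bound tends to zero. In case (b) we make no claim about samples on which \eqref{eq:bhat} has no solution, where the estimator of ZCB is undefined.
\end{remark}

\section{Comparative analysis}\label{s:comp}

\paragraph{The original proof.}
We keep the outer strategy of ZCB, which comes from \citet{BWZ}. In case (b), covariate balance is paired with the $\ell_1$-error of the OR estimate, as in \citet{AIW}. In case (a), the remainder is moved to the other fold, where the KKT conditions of the OR estimate apply. The losses that make this possible are those of \citet{Tan}. What changes is the control of the resulting terms; see Table \ref{tab}. We are not aware of another proof of the theorem. Related work on decaying labels, such as \citet{ZCBmean} and \citet{Testa}, studies different estimators.

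\begin{table}[ht]
\centering\small
\caption{The tools used in the two proofs.}\label{tab}
\begin{tabular}{p{3cm}p{6cm}p{4.9cm}}
\toprule
Step & ZCB & This paper\\
\midrule
Rare labels & Variance-sensitive sub-Weibull bounds & Bounded density, Bernstein\\
Curvature & Truncation, contraction, Talagrand's inequality, peeling & Contraction, Markov\\
Nuisance rates & Two separate analyses, with upper restricted eigenvalues & One inequality, used twice\\
Bilinear remainder & Uniform bound over sparse cones & Inequality \eqref{eq:idea}\\
Taylor remainder & Uniform bound for a weighted quadratic process & An eighth moment\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Origins of the remaining ideas.}
Lemma \ref{l:lower} adapts the proof of Lemma 2.1 in \citet{PV}, and is close in spirit to the small-ball method of \citet{Men}. Lasso bounds with a first-stage error, like Lemma \ref{l:lasso}, appear in \citet{Tan}, \citet{BJZ} and \citet{Qua}. The link between decaying propensity scores and density ratios is discussed by \citet{ZCBmean}. \citet{WS} combine H\"older's inequality with a sup-norm comparison of two independent samples, for a different estimator. Our use of \eqref{eq:idea} applies such a comparison in both directions, treating each fold in turn as the held-out sample.

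\section{Discussion}\label{s:disc}

Although the PS estimate is not cross-fitted, it is still independent of the fold on which the OR estimate is trained. Using this independence removes the need for uniform control of the Gram matrices. It also explains the sparsity conditions: case (b) asks that $r_\alpha^2+e_mr_\beta=o(n^{-1/2})$, and case (a) that $\zeta_N+r_\beta^2+r_\beta r_\alpha^2=o(n^{-1/2})$. The total sample size enters these conditions only through $n$. The argument does not decide whether the term $r_\beta r_\alpha^2$ is intrinsic to the estimator.

\begin{thebibliography}{99}
\small
\bibitem[Athey, Imbens and Wager(2018)]{AIW}
Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. Ser. B} \textbf{80} 597--623.

\bibitem[Boucheron, Lugosi and Massart(2013)]{BLM}
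Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bradic, Ji and Zhang(2021)]{BJZ}
Bradic, J., Ji, W. and Zhang, Y. (2021). High-dimensional inference for dynamic treatment effects. arXiv:2110.04924.

\bibitem[Bradic, Wager and Zhu(2019)]{BWZ}
Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Mendelson(2015)]{Men}
Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} \textbf{62}, Article 21.

\bibitem[Plan and Vershynin(2014)]{PV}
Plan, Y. and Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.} \textbf{51} 438--461.

\bibitem[Quaini(2026)]{Qua}
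Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

\bibitem[Testa et al.(2025)]{Testa}
Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.

\bibitem[Tan(2020)]{Tan}
Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} \textbf{48} 811--837.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang and Shah(2020)]{WS}
Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

\bibitem[Zhang, Chakrabortty and Bradic(2023a)]{ZCB}
Zhang, Y., Chakrabortty, A. and Bradic, J. (2023a). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789. Numbering refers to the revised version with this title.

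\bibitem[Zhang, Chakrabortty and Bradic(2023b)]{ZCBmean}
Zhang, Y., Chakrabortty, A. and Bradic, J. (2023b). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. \emph{Inf. Inference} \textbf{12} 2066--2159.
\end{thebibliography}

\appendix
\bigskip
\begin{center}\textbf{SUPPLEMENT: PROOFS}\end{center}

\noindent
The hypotheses of Theorem \ref{t:nuis} are in force throughout. In particular $r_\alpha,r_\beta\to0$, and $n^{-1/2}\le\lambda\le r_\beta\le1$ for large $N$. We use three textbook inequalities for independent $V_i$. Here and below, the $\omega_i$ are i.i.d.\ uniform signs independent of everything else.
\begin{itemize}
\item \emph{Bernstein} \citep[Theorem 2.10]{BLM}. If $\sum_i\E|V_i|^\ell\le\ell!\,\nu b^{\ell-2}/2$ for all integers $\ell\ge2$, then $\P\{|\sum_i(V_i-\E V_i)|>\sqrt{2\nu y}+by\}\le2e^{-y}$ for $y>0$.
\item \emph{Hoeffding} \citep[Theorem 2.6.2]{Ver}. If the $V_i$ are centered, then $\P(|\sum_iV_i|>y)\le2\exp(-cy^2/\sum_i\|V_i\|_{\psi_2}^2)$ for $y>0$.
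\item \emph{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{LT}. For integrable random vectors, $\E\sup_{\|z\|_1\le1}\bigl|\sum_i(|V_i^\top z|-\E|V_i^\top z|)\bigr|\le4\,\E\|\sum_i\omega_iV_i\|_\infty$.
\end{itemize}

\section{Preliminary lemmas}\label{s:lem}

\paragraph{The weights.}
Define
\[
w=\frac{\gamma_Ne^{-S^\top\beta^*}}{p_N\pi^*},\quad W=\frac{\gamma_N}{\pi^*}+w,\qquad
w_k(\beta)=\frac{\gamma_Ne^{-S^\top\beta}}{\ph_k\pih_k},\quad W_k(\beta)=\frac{\gamma_N}{\pih_k}+w_k(\beta),
\]
and put $\wh_k=w_k(\bh_k)$, $\Wh_k=W_k(\bh_k)$. Then $W=\gamma_N/\gamma_N^*(X)$, $\Wh_k=\gamma_N/\widehat\gamma_k(X)$ and $\rho_N=\Q(w\xi)$.

By Chebyshev's inequality, $\Q_k1$ and $\P_kT/\E T$ are $1+O_p(n^{-1/2})$. The ratio $\ph_k/p_N$ is their quotient (for BRSS it is $\Q_k1$). Hence
\[
\eta_k:=\log(\ph_k/p_N)=O_p(n^{-1/2}).
\]
We work on the event that $|\eta_k|\le1$, $\Q_k1\le2$ and the bounds of Assumption \ref{a:pi} hold. It occurs w.h.p.

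Since $\gamma_N/p_N\in[c_0,1]$, the weights $w,W$ lie in $[c,C]$. So do $w_k(\beta),W_k(\beta)$ at the points of fold $k$, for $\beta\in\mathcal B_k$. At these points $t=\eta_k+S^\top(\beta-\beta^*)$ is bounded and $w_k(\beta)=(\pi^*/\pih_k)we^{-t}$. Expanding $e^{-t}$ gives
\begin{equation}\label{eq:taylor}
|w_k(\beta)-w+wt|+|W_k(\beta)-W+wt|\le C(|\pih_k-\pi^*|+t^2).
\end{equation}
As $t^2\le C|t|$, it follows that
\begin{equation}\label{eq:lip}
\|w_k(\beta)-w\|_{(k)}+\|W_k(\beta)-W\|_{(k)}\le C\{\zeta_N+|\eta_k|+\|S^\top(\beta-\beta^*)\|_{(k)}\}.
\end{equation}

\paragraph{The labeled population.}
The law of $X$ given $\Gamma=1$ has density $\gamma_N(X)/\gamma_N\le(1+e_\gamma)/W\le C$ with respect to the law of $X$. Therefore
\begin{equation}\label{eq:dom}
\Q f\le C\,\E f\qquad\text{for every }f=f(X)\ge0 .
\end{equation}
By Assumption \ref{a:basic}, the law of $Y$ given $X$ and $\Gamma=1$ is that of $Y(1)$ given $X$. Let $\G$ be the $\sigma$-field generated by all $(X_i,T_i,R_i)$. Given $\G$, the variables $\Gamma_i\varepsilon_i$ are thus independent and centered, with $\psi_2$-norms at most $\sigma_\varepsilon\Gamma_i$. All the weights, and the event above, are $\G$-measurable. Finally, the first-order conditions for $\beta^*$ and $\alpha^*$ read
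\begin{equation}\label{eq:foc}
\E S=\Q(WS),\qquad\Q(w\xi S)=0 .
\end{equation}

\begin{lemma}[Coordinate averages]\label{l:max}
Let $U=U(X)\in\R^d$ satisfy $\max_j\|U_j\|_{\psi_1}\le K$, and let $x\ge1$. Each of $\|(\Q_k-\Q)U\|_\infty$, $\|\Q_k(\omega U)\|_\infty$ and $\|(\P_k-\E)U\|_\infty$ exceeds $CK\lambda x$ with probability at most $2d^{-x}$.
\end{lemma}

\begin{proof}
Let $V_i$ be $\Gamma_iU_j(X_i)$ or $\omega_i\Gamma_iU_j(X_i)$. By \eqref{eq:dom}, $\sum_{i\in\I_k}\E|V_i|^\ell=n\Q|U_j|^\ell\le Cn\,\ell!\,K^\ell$. Apply Bernstein's inequality with $\nu=2CnK^2$, $b=K$ and $y=(1+x)\log d$. Then divide by $n$, use $\lambda\le1$, and take a union bound over $j$. For the last quantity, replace $\Gamma_i$ by $1$ and $n$ by $M\ge n$.
\end{proof}

\begin{lemma}[Curvature]\label{l:lower}
There is a random variable $\Lambda_k=O_p(\lambda)$ such that, w.h.p.,
\[
c\|z\|_2\le\|S^\top z\|_{(k)}+\Lambda_k\|z\|_1\qquad\text{for all }z\in\R^d .
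\]
\end{lemma}

\begin{proof}
Let $\Lambda_k=\sup_{\|z\|_1\le1}\bigl|(\Q_k-\Q)|S^\top z|\bigr|$. Symmetrization and contraction, followed by integration of the tail in Lemma \ref{l:max}, give $\E\Lambda_k\le4\E\|\Q_k(\omega S)\|_\infty\le C\lambda$. H\"older's inequality gives $\Q(S^\top z)^2\le(\Q|S^\top z|)^{2/3}\{\Q(S^\top z)^4\}^{1/3}$. With Assumption \ref{a:S} and \eqref{eq:dom}, this yields
\[
c\|z\|_2\le\Q|S^\top z|\le\Q_k|S^\top z|+\Lambda_k\|z\|_1\le\sqrt2\,\|S^\top z\|_{(k)}+\Lambda_k\|z\|_1 .\qedhere
\]
\end{proof}

\begin{lemma}[A perturbed Lasso inequality]\label{l:lasso}
Let $\vartheta\in\R^d$ have $s$ nonzero entries, let $\lambda'\asymp\lambda$, and let $\lambda\sqrt s\le r\to0$. Suppose that a random vector $z$ and a random variable $D=O_p(r)$ satisfy, w.h.p.,
\begin{equation}\label{eq:basic}
c\|S^\top z\|_{(k)}^2+\lambda'\|\vartheta+z\|_1\le\lambda'\|\vartheta\|_1+\tfrac12\lambda'\|z\|_1+D\|S^\top z\|_{(k)} .
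\end{equation}
Then $\|S^\top z\|_{(k)}+\|z\|_2=O_p(r)$ and $\lambda\|z\|_1=O_p(r^2)$.
\end{lemma}

\begin{proof}
Put $q=\|S^\top z\|_{(k)}$. Splitting $z$ along the support of $\vartheta$ gives $\|\vartheta\|_1-\|\vartheta+z\|_1\le2\sqrt s\|z\|_2-\|z\|_1$. By \eqref{eq:basic} and Lemma \ref{l:lower},
\[
cq^2+\tfrac12\lambda'\|z\|_1\le2\lambda'\sqrt s\|z\|_2+Dq\le(Cr+D)q+C\sqrt s\,\Lambda_k\,\lambda'\|z\|_1 .
\]
Since $\sqrt s\,\Lambda_k=o_p(1)$, we get $cq^2+\lambda'\|z\|_1/4\le(Cr+D)q$ w.h.p. Hence $q=O_p(r)$ and $\lambda\|z\|_1=O_p(r^2)$. Lemma \ref{l:lower} then gives $\|z\|_2=O_p(r+r^2)=O_p(r)$.
\end{proof}

\begin{lemma}[A direction from the other fold]\label{l:out}
Let $G_k=\Q_k(wSS^\top)$ and $G=\Q(wSS^\top)$. If the random vector $z$ is independent of fold $k$, then
\begin{itemize}
\item[(i)] $\P_k(S^\top z)^2+\|S^\top z\|_{(k)}^2=O_p(\|z\|_2^2)$;
\item[(ii)] $\max_{i\in\I_k}\Gamma_i|S_i^\top z|=O_p(n^{1/8}\|z\|_2)$;
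\item[(iii)] $\P_k(S^\top z)-\Q_k(WS^\top z)=O_p(n^{-1/2}\|z\|_2)$;
\item[(iv)] $\|(G_k-G)z\|_\infty=O_p(\lambda\|z\|_2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $z$ and rescale so that $\|z\|_2=1$. By \eqref{eq:dom}, the eighth moment of $S^\top z$ is bounded under both $\E$ and $\Q$, uniformly in $z$. Markov's inequality gives (i). It also gives (ii), because the eighth power of the maximum is at most $n\Q_k(S^\top z)^8$. The difference in (iii) has mean zero by \eqref{eq:foc} and variance at most $C/n$. Part (iv) is Lemma \ref{l:max} for $U=wSS^\top z$, whose coordinates are bounded multiples of products of two sub-Gaussian variables.
\end{proof}

\section{Proof of the properties of the nuisance estimators}\label{s:nuis}

\begin{proof}[Proof of Theorem \ref{t:nuis}]
We verify \eqref{eq:basic} for each estimator.

\emph{The PS estimator.} The loss $L_k(\beta)$ in \eqref{eq:bhat} has gradient $\P_kS-\Q_k\{W_k(\beta)S\}$ and Hessian $\Q_k\{w_k(\beta)SS^\top\}$. The convex set $\mathcal B_k$ contains $\beta^*$ and $\bh_k$, and $w_k(\beta)\ge c$ on it. Thus
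\begin{align*}
L_k(\bh_k)-L_k(\beta^*)&\ge c\|S^\top v_k\|_{(k)}^2+\nabla L_k(\beta^*)^\top v_k,\\
|\nabla L_k(\beta^*)^\top v_k|&\le\|\P_kS-\Q_k(WS)\|_\infty\|v_k\|_1+\|W_k(\beta^*)-W\|_{(k)}\|S^\top v_k\|_{(k)} .
\end{align*}
By \eqref{eq:foc} and Lemma \ref{l:max}, the sup-norm is at most $\lambda_\beta/2$ w.h.p.\ if $K_\beta$ is large. By \eqref{eq:lip}, $D=\|W_k(\beta^*)-W\|_{(k)}=O_p(r_\beta)$. Comparing the penalized losses at $\bh_k$ and $\beta^*$ gives \eqref{eq:basic} with $(\vartheta,z,\lambda')=(\beta^*,v_k,\lambda_\beta)$. Lemma \ref{l:lasso} yields the rates for $v_k$. By \eqref{eq:lip} again,
\begin{equation}\label{eq:wrate}
\|\wh_k-w\|_{(k)}+\|\Wh_k-W\|_{(k)}=O_p(r_\beta).
\end{equation}

\emph{The OR estimator.} Let $S^{(j)}$ be the $j$th coordinate of $S$. Lemma \ref{l:max}, with \eqref{eq:foc} and \eqref{eq:dom}, shows that w.h.p.
\begin{equation}\label{eq:xi}
\|\Q_k(w\xi S)\|_\infty\le C\lambda,\qquad\max_j\|S^{(j)}\|_{(k)}^2\le C .
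\end{equation}
By Hoeffding's inequality given $\G$, $|\Q_k(\wh_k\varepsilon S^{(j)})|$ exceeds $y$ with conditional probability at most $2\exp(-cny^2/\|S^{(j)}\|_{(k)}^2)$. A union bound gives $\|\Q_k(\wh_k\varepsilon S)\|_\infty\le C\lambda$ w.h.p. On $\{\Gamma=1\}$ we have $\wh_k(Y-S^\top\alpha^*)=\wh_k\varepsilon+w\xi+(\wh_k-w)\xi$. So w.h.p., for all $z\in\R^d$,
\begin{equation}\label{eq:score}
|\Q_k\{\wh_k(Y-S^\top\alpha^*)S^\top z\}|\le C\lambda\|z\|_1+e_m\|\wh_k-w\|_{(k)}\|S^\top z\|_{(k)},
\end{equation}
where $C$ does not depend on $K_\alpha$. The loss in \eqref{eq:ahat} is $\Q_k\{\wh_k(Y-S^\top\alpha)^2\}$. Its increment from $\alpha^*$ to $\ah_k$ equals
\[
\Q_k\{\wh_k(S^\top u_k)^2\}-2\Q_k\{\wh_k(Y-S^\top\alpha^*)S^\top u_k\}.
\]
For large $K_\alpha$, we obtain \eqref{eq:basic} with $(\vartheta,z,\lambda')=(\alpha^*,u_k,\lambda_\alpha)$ and $D=2e_m\|\wh_k-w\|_{(k)}=O_p(r_\alpha)$. Lemma \ref{l:lasso} completes the proof.
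\end{proof}

\section{Proof of the properties of the bias-reduced estimators}\label{s:main}

This section proves Theorem \ref{t:main}.

\subsection{The linear expansion}

By symmetry it suffices to treat fold 1. Write $v=v_1$ and $u=u_2$, so that \emph{$u$ is independent of fold 1 and $v$ is independent of fold 2}. The definitions give
\[
\frac1M\sum_{i\in\I_1}\widehat\phi_i-\theta_1-\P_1\psi=\Delta+\Q_1\{(\Wh_1-W)\varepsilon\},
\]
where
\[
\Delta=\{\P_1S-\Q_1(\Wh_1S)\}^\top u+\Q_1\{(\Wh_1-W)\xi\}.
\]
Given $\G$, the term containing $\varepsilon$ is centered with variance at most $C\|\Wh_1-W\|_{(1)}^2/n$. It is $o_p(n^{-1/2})$ by \eqref{eq:wrate}. To prove \eqref{eq:exp}, it remains to show that $\Delta=o_p(n^{-1/2})$.

\paragraph{Case (b).}
The KKT conditions for \eqref{eq:bhat} give $\|\P_1S-\Q_1(\Wh_1S)\|_\infty\le\lambda_\beta$. Hence
\[
|\Delta|\le\lambda_\beta\|u\|_1+Ce_m\|\Wh_1-W\|_{(1)}=O_p(r_\alpha^2+e_mr_\beta).
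\]
This is $o_p(n^{-1/2})$, since (b) says that $s_\alpha\lambda^2$ and $e_mr_\beta$ are $o(n^{-1/2})$.

\paragraph{Case (a).}
Now $r_\beta\asymp\lambda\sqrt{s_\beta}$. Thus $r_\beta^2=o(n^{-1/2})$ and $r_\beta r_\alpha^2\le C(\lambda^3s_\alpha\sqrt{s_\beta}+r_\beta^3)=o(n^{-1/2})$. These imply $r_\beta^2r_\alpha=(r_\beta^2)^{3/4}(r_\beta r_\alpha^2)^{1/2}=o(n^{-5/8})$. Consequently
\[
\delta_N:=\zeta_N+r_\beta^2+r_\beta r_\alpha^2+n^{1/8}r_\beta^2r_\alpha=o(n^{-1/2}).
\]

\emph{Step 1: linearization.} Put $f=\xi-S^\top u$ and $t=\eta_1+S^\top v$. Regrouping the terms of $\Delta$,
\[
\Delta=\{\P_1(S^\top u)-\Q_1(WS^\top u)\}+\Q_1\{(\Wh_1-W+wt)f\}-\Q_1(wtf).
\]
The first term is $o_p(n^{-1/2})$ by Lemma \ref{l:out}(iii). We have $\|t\|_{(1)}=O_p(r_\beta)$. By \eqref{eq:taylor} and Lemma \ref{l:out}(i)--(ii), the second term is bounded in absolute value by
\[
C\zeta_N\|f\|_{(1)}+C\|t\|_{(1)}^2\max_{i\in\I_1}\Gamma_i|f(X_i)|=O_p\{\zeta_N+r_\beta^2(1+n^{1/8}r_\alpha)\}=O_p(\delta_N).
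\]
For the third term,
\[
\Q_1(wtf)=\eta_1\Q_1(wf)+v^\top\Q_1(w\xi S)-v^\top G_1u .
\]
Here $\Q_1(wf)=\rho_N+o_p(1)$ by Chebyshev's inequality and Lemma \ref{l:out}(i). By \eqref{eq:xi}, $v^\top\Q_1(w\xi S)=O_p(\lambda\|v\|_1)=O_p(r_\beta^2)$. Altogether,
\begin{equation}\label{eq:step1}
\Delta=-\rho_N\eta_1+v^\top G_1u+o_p(n^{-1/2}).
\end{equation}

\emph{Step 2: change of fold.} Write $v^\top(G_1-G_2)u=v^\top(G_1-G)u-u^\top(G_2-G)v$, which gives \eqref{eq:idea}. Apply Lemma \ref{l:out}(iv) to $u$ on fold 1 and to $v$ on fold 2:
\[
v^\top(G_1-G_2)u=O_p(\lambda\|v\|_1\|u\|_2+\lambda\|u\|_1\|v\|_2)=O_p(r_\beta^2r_\alpha+r_\alpha^2r_\beta)=O_p(\delta_N).
\]

\emph{Step 3: the KKT conditions on fold 2.} Since $S^\top u=(Y-S^\top\alpha^*)-(Y-S^\top\ah_2)$,
\begin{align*}
v^\top G_2u={}&\Q_2\{(w-\wh_2)(S^\top u)(S^\top v)\}\\
&+\Q_2\{\wh_2(Y-S^\top\alpha^*)S^\top v\}-\Q_2\{\wh_2(Y-S^\top\ah_2)S^\top v\}.
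\end{align*}
By \eqref{eq:wrate}, Theorem \ref{t:nuis} and Lemma \ref{l:out}(ii), the first term is bounded in absolute value by
\[
\|\wh_2-w\|_{(2)}\|S^\top u\|_{(2)}\max_{i\in\I_2}\Gamma_i|S_i^\top v|=O_p(n^{1/8}r_\beta^2r_\alpha).
\]
The second is $O_p(r_\beta^2)$ by \eqref{eq:score} and Lemma \ref{l:out}(i). By the KKT conditions for \eqref{eq:ahat}, the third is at most $\lambda_\alpha\|v\|_1/2=O_p(r_\beta^2)$ in absolute value.

Steps 2 and 3 show that $v^\top G_1u=O_p(\delta_N)$, so \eqref{eq:step1} becomes $\Delta=-\rho_N\eta_1+o_p(n^{-1/2})$. Averaging over the folds gives the term \eqref{eq:extra}. If $S$ has an intercept, the first coordinate of $\Q(w\xi S)=0$ states that $\rho_N=0$. This proves \eqref{eq:exp}.

\subsection{Asymptotic normality}

Conditioning on $X$ gives $\E\psi=\E[\{\gamma_N(X)/\gamma_N^*(X)-1\}\xi]$, so $|\E\psi|\le e_me_\gamma$. Write $\psi-\E\psi=A+B-\E B$ with
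\[
A=(S-\E S)^\top\alpha^*_-,\qquad B=\Gamma W(\varepsilon+\xi)/\gamma_N .
\]
For $\ell\in\{2,4\}$ we have $\E A^\ell\le C\|\alpha^*_-\|_2^\ell$ and $\E B^\ell\le C\gamma_N^{1-\ell}$. Hence $\Sigma_N\le CN\tau_N^2$, and Chebyshev's inequality gives $N^{-1}\sum_i\psi(Z_i)=O_p(e_me_\gamma+\tau_N)$.

Now impose the two additional conditions of the theorem. Then
\[
\Sigma_N\ge\E\Var(\psi\mid X,\Gamma)=\Q(W^2\varepsilon^2)/\gamma_N\ge c/\gamma_N,
\]
and therefore $\kappa\|\alpha^*_-\|_2^2\le\E A^2\le2\Sigma_N+2\E B^2\le C\Sigma_N$. Thus $\Sigma_N\asymp\|\alpha^*_-\|_2^2+\gamma_N^{-1}\asymp N\tau_N^2$, and
\begin{equation}\label{eq:lyap}
\frac{\E(\psi-\E\psi)^4}{N\Sigma_N^2}\le\frac{C(\|\alpha^*_-\|_2^4+\gamma_N^{-3})}{N\Sigma_N^2}\le\frac C{N\gamma_N}\to0 .
\end{equation}
Lyapunov's central limit theorem applies to $\sum_i\{\psi(Z_i)-\E\psi\}$. Both $\E\psi$ and the remainder in \eqref{eq:exp} are $o_p(\tau_N)$, so the first limit in \eqref{eq:clt} follows.

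\subsection{Asymptotic variance estimation}

Let $\widetilde\Sigma$ be the empirical variance of the $\psi(Z_i)$. By \eqref{eq:lyap} and Chebyshev's inequality, $\widetilde\Sigma/\Sigma_N\to1$ in probability. The empirical standard deviation is a seminorm that vanishes on constants and is bounded by the root mean square. Hence
\[
(\Sh^{1/2}-\widetilde\Sigma^{1/2})^2\le\frac1N\sum_{i=1}^N\{\widehat\phi_i-\theta_1-\psi(Z_i)\}^2 .
\]
On fold 1, the expression in braces is $(1-\Gamma\Wh_1/\gamma_N)S^\top u+\Gamma(\Wh_1-W)(\varepsilon+\xi)/\gamma_N$. Its mean square over the fold is at most
\[
C\,\P_1(S^\top u)^2+C\gamma_N^{-1}\bigl[\|S^\top u\|_{(1)}^2+\Q_1\{(\Wh_1-W)^2(\varepsilon+\xi)^2\}\bigr].
\]
Given $\G$, the last average has mean at most $C\|\Wh_1-W\|_{(1)}^2$. By \eqref{eq:wrate} and Lemma \ref{l:out}(i), the whole bound is $o_p(\gamma_N^{-1})=o_p(\Sigma_N)$. Fold 2 is symmetric. Thus $\Sh/\Sigma_N\to1$ in probability, and Slutsky's lemma gives the last limit in \eqref{eq:clt}. \qed

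\section{An example for Remark \ref{r:qual}}\label{s:ex}

This section is not needed for the theorems. Let $S=X$ consist of $d=\lceil\log N\rceil$ independent uniform signs $X^{(j)}$, so that there is no intercept. Let $\pi\equiv\pi^*\equiv\pih_k\equiv1/2$ and
\[
p_N(X)=g(bX^{(1)}-\log3),\quad\cosh b=7/3,\qquad Y(1)=1+X^{(2)}+\varepsilon,
\]
with independent standard normal noise $\varepsilon$. The choice of $b$ makes $p_N=1/3$. Hence $\beta^*=(b,0,\dots,0)^\top$ and $e_\gamma=0$. For $f=f(X)$ we have $\Q(wf)=\E[\{1-p_N(X)\}f]$, and \eqref{eq:foc} gives
\[
\alpha^*=(a,1,0,\dots,0)^\top,\qquad a=\tfrac32\E[\{1-p_N(X)\}X^{(1)}]\in(-1,1).
\]
So $\xi=1-aX^{(1)}$ and $\rho_N=\frac23(1-a^2)$, a positive constant. All printed assumptions of Theorem 4.2 of ZCB hold, with condition (a), and the estimator exists w.h.p.\ by Remark \ref{r:constraint}. By the delta method, $\sqrt N(\eta_1+\eta_2)/2\xrightarrow{d}\mathcal N(0,4)$. The term \eqref{eq:extra} therefore has exact order $n^{-1/2}$, and \eqref{eq:exp} fails.

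Smaller tuning constants do not help. For this $d$, Lemma \ref{l:lower} gives $\|z\|_1\le C\sqrt d\,\|S^\top z\|_{(k)}$ for all $z$ w.h.p. The score terms $C\lambda\|z\|_1$ in Section \ref{s:nuis} can thus be absorbed into $D$. The argument then applies to any $\lambda_\alpha\asymp\lambda_\beta\asymp\lambda$, with $r_\alpha=r_\beta=\lambda\sqrt d$.

For Remark \ref{r:qual}(ii), take $Y(1)=X^{(2)}+\varepsilon$ instead, and multiply $p_N(X)$ by an additional independent covariate that is uniform on $(0,1)$ and is not included in $S$. By symmetry $\beta^*$ still has one nonzero entry, which does not depend on $N$. Thus $e_m=0$, $e_\gamma=O(1)$ and (b) holds, but $\E\{1/\gamma_N(X)\}=\infty$.

\end{document}
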